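\documentclass[journal]{IEEEtran}

\usepackage{amsmath, amsthm, amssymb, cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem*{example}{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Sing}{\mathfrak{S}}
\newcommand{\lmin}{\inf L}
\newcommand{\lmax}{\sup L}
\newcommand{\myqed}{\hfill$\blacktriangle$}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{Uniform Asymptotics of Runlength-Limited Sequences With Given Weight and Number of Runs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper counts binary sequences of length $n$ and Hamming weight $w$ that have $r$ runs, all with lengths in a fixed set $L$. Kova\v{c}evi\'c and Vukobratovi\'c estimated their number up to a bounded factor when $(w/n,r/n)$ is a fixed interior point of the feasible region. We prove a single asymptotic formula with relative error $\Oh(1/\Delta)$, valid whenever $\Delta$, the unnormalized distance of $(w,r)$ from the boundary, exceeds a constant. It holds for every finite $L$, and for every infinite $L$ if $r/n$ is bounded away from zero. The restriction on $r/n$ cannot be removed in general, but we remove it for a class of sets that includes the eventually periodic sets, the primes and the squares, and, with an additional error term, for all sets of positive lower density. The formula contains an arithmetic factor that may tend to zero, and the error remains small relative to this factor. As a consequence, we determine the second-order term of the rate near the boundary, where it can depend on the residue class of the weight, and find the threshold at which the usual saddle-point approximation fails.
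\end{abstract}

\section{Introduction}

\IEEEPARstart{R}{unlength-limited} (RLL) sequences are binary sequences in which the length of every run belongs to a prescribed set $L$. They are a basic tool of recording systems \cite{immink}. Bounds on codes built from them often call for the number $S_L(n,w,r)$ of RLL sequences with length $n$, weight $w$ and $r$ runs, or for one of its marginals \cite{kovacevic, kurmaev}. The main theorem of Kova\v{c}evi\'c and Vukobratovi\'c \cite[Theorem~1]{kv} states that
\begin{equation}
\label{eq:kv}
 \log S_L(n,\omega n,\rho n)=n\sigma_L(\omega,\rho)-\log n+\Oh(1)
\end{equation}
for fixed $(\omega,\rho)$ in the interior of the feasible region, with an explicit capacity function $\sigma_L$. On the edges of the region, $\log n$ is replaced by $\frac12\log n$ \cite[Theorem~2]{kv}. These results do not cover parameters that approach the boundary, such as those of sequences in which almost all runs of ones have minimum length, or of sequences with $o(n)$ runs.

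The problem reduces to estimating coefficients of large powers of $\sum_{\ell\in L}x^\ell$. On compact subsets of the interior, the constant in \eqref{eq:kv} can therefore be found by the saddle-point method of Daniels \cite{daniels} and Good \cite{good}; see \cite{lenz} for precise asymptotics in fixed directions for finite-state channels with costs. Results reaching the boundary were given by Gardy \cite{gardy}, by De Angelis \cite{deangelis}, who extended work of Odlyzko and Richmond \cite{odlyzko}, and by Fern\'andez and Maci\'a \cite{fm}. The boundary formulas of this kind that we know of require the two extreme elements of $L$ to be consecutive, after removal of a common period. For the regime corresponding to $r=o(n)$, the series is assumed in \cite{fm} to be uniformly Gaussian. One obstacle in general is that a tilted distribution can concentrate on a sublattice, which creates additional saddle points; the recent local limit analysis of Fu and Li \cite{fuli} excludes this by hypothesis. The contributions of these saddle points may cancel almost completely, so estimating them one by one need not give even the order of magnitude of their sum.

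Our main result, Theorem~\ref{thm:main} in Section~\ref{sec:rll}, is an asymptotic formula for $S_L(n,w,r)$ that remains accurate under such cancellation. Let $\Delta$ measure the distance of $(w,r)$ from the boundary (see \eqref{eq:Delta}), so that \eqref{eq:kv} concerns $\Delta$ of order $n$. For every finite $L$, the formula has relative error $\Oh(1/\Delta)$ as soon as $\Delta$ exceeds a constant. The same is true for every infinite $L$ if $r/n$ is bounded below. For infinite sets satisfying a growth condition and an upper bound on a single representation function, we also treat $r=o(n)$. The key step is a pointwise comparison between complex and positive convolution powers on a cyclic group (Lemma~\ref{lem:conv}). We further show that the error $1/\Delta$ and the restriction on $r/n$ cannot be improved in general, and that the upper bound condition is necessary for sets of regular growth. Section~\ref{sec:app} applies the formula in the interior, near the boundary, and to sequences with few runs.

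\subsection*{Notation}

We write $\N=\{1,2,\ldots\}$, $\log$ for the binary and $\ln$ for the natural logarithm. Both $a\ll b$ and $b\gg a$ mean $a=\Oh(b)$, and $a\asymp b$ means $a\ll b\ll a$. Implied constants may depend on $L$. For $E\subseteq\N$, put $E(t)=|E\cap[1,t]|$. The distance from $\theta\in\mathbb{R}$ to $\frac{2\pi}{q}\Z$ is $\|\theta\|_q$, and $\|\theta\|=\|\theta\|_1$. For a function $f$ on $\Z_q=\Z/q\Z$, its $k$-fold convolution is $f^{*k}$, and $\hat f(\chi)=\sum_j f(j)\chi(j)$ for a character $\chi$. The expectation of $X$ times the indicator of an event $\mathcal{E}$ is $\E[X;\mathcal{E}]$.

\section{Uniform Asymptotics of RLL Sequences}
\label{sec:rll}

Fix $L\subseteq\N$ with $|L|\ge2$. Let $C_L(N,k)$ be the number of $k$-tuples of elements of $L$ with sum $N$. Listing the runs of zeros and of ones separately gives, as in \cite{kv},
\begin{equation}
\label{eq:comp}
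 S_L(n,w,r)=\sum_{(k_0,k_1)}C_L(n-w,k_0)\,C_L(w,k_1).
\end{equation}
Such sums always have two terms, indexed by $(\lfloor r/2\rfloor,\lceil r/2\rceil)$ and $(\lceil r/2\rceil,\lfloor r/2\rfloor)$, even if these pairs coincide.

Let $v(x)=\sum_{\ell\in L}x^\ell$. Its radius of convergence $R$ is $\infty$ for finite $L$ and $1$ otherwise. For $0<x<R$, let $\mathsf{L}_x$ take the value $\ell\in L$ with probability $x^\ell/v(x)$, and denote its mean and variance by $\mu(x)$ and $V(x)$. The function $\mu$ increases from $\lmin$ to $\lmax$, with $x\mu'(x)=V(x)>0$. Define
\begin{equation}
\label{eq:Delta}
\begin{aligned}
 \Delta=\min\Big\{r,\ &\min\{w,n-w\}-\frac r2\lmin,\\
 &\frac r2\lmax-\max\{w,n-w\}\Big\}.
\end{aligned}
\end{equation}
The point $(w/n,r/n)$ is interior to the feasible region exactly when $\Delta>0$. In that case there are unique $\alpha,\beta\in(0,R)$ with
\begin{equation}
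\label{eq:ab}
 \mu(\alpha)=\frac{2(n-w)}{r},\qquad \mu(\beta)=\frac{2w}{r},
\end{equation}
and the capacity function of \cite{kv} is given by
\begin{equation}
\label{eq:sigma}
 2^{n\sigma_L(w/n,r/n)}=\alpha^{-(n-w)}\beta^{-w}\big(v(\alpha)v(\beta)\big)^{r/2}.
\end{equation}

\subsection{The Asymptotic Formula}

The following notions are needed only for $r=o(n)$. A set $E\subseteq\N$ is \emph{doubling} if $E(2t)\ll E(t)$ for large $t$; this includes all finite sets. An infinite set $L$ is \emph{spread} if it is doubling and, for some $s\in\N$ and all large $t$,
\begin{equation}
\label{eq:spread}
 \max_{N\le t}C_L(N,s)\ll\frac{L(t)^s}{t}.
\end{equation}
Every set of positive lower density is spread, with $s=1$. We call $b\in\N$ an \emph{asymptotic period} of $L$ if
\[
 \limsup_{t\to\infty}\,\max_j\frac{\big(L\cap(j+b\Z)\big)(t)}{L(t)}=1.
\]
A spread set has finitely many asymptotic periods. Indeed, if at least half of $L\cap[1,t]$ lies in one class modulo $b$, then at least $(L(t)/2)^s$ tuples share at most $st/b+1$ sums, all in $[1,st]$. By \eqref{eq:spread} and doubling, $1\ll 1/b+1/t$, and letting $t\to\infty$ bounds $b$.

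Let $g$ be the difference of the two smallest elements of $L$. Let $g'$ be the difference of the two largest elements if $L$ is finite, the least common multiple of the asymptotic periods if $L$ is spread, and $1$ otherwise. Put $q=\operatorname{lcm}(g,g')$ and
\begin{equation}
\label{eq:sing}
 \Sing_x(N,k)=\sum_{\zeta^q=1}\zeta^{-N}\left(\frac{v(\zeta x)}{v(x)}\right)^{k}.
\end{equation}
This \emph{arithmetic factor} is $q$ times the probability that the sum of $k$ independent copies of $\mathsf{L}_x$ is congruent to $N$ modulo $q$. It plays the role of the singular series of Hardy and Littlewood. Finally, let
\begin{equation}
\label{eq:Gamma}
 \Gamma=\!\sum_{(k_0,k_1)}\!\left(\frac{v(\alpha)}{v(\beta)}\right)^{\!\frac{k_0-k_1}{2}}\!\Sing_\alpha(n-w,k_0)\,\Sing_\beta(w,k_1).
\end{equation}

\begin{theorem}
\label{thm:main}
Fix $L\subseteq\N$, $|L|\ge2$. The relation
\begin{equation}
\label{eq:main}
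 S_L(n,w,r)=\frac{\Gamma\cdot 2^{n\sigma_L(w/n,r/n)}}{\pi r\sqrt{V(\alpha)V(\beta)}}\,\big(1+\Oh(\varepsilon)\big)
\end{equation}
holds uniformly over all $(n,w,r)$ with $\Delta>0$ and $\varepsilon\le\varepsilon_0$, in each of the following cases.
\begin{itemize}
\item[\textnormal{(a)}] $L$ is arbitrary, $r\ge\rho_0n$ for a fixed $\rho_0>0$, and $\varepsilon=1/\Delta$.
\item[\textnormal{(b)}] $L$ is spread, and $\varepsilon=1/\Delta+r^{-1}\log^2(2n/r)$.
\item[\textnormal{(c)}] $L$ is spread, $L\cap(j+q\Z)$ is doubling for every $j$, and $\varepsilon=1/\Delta$.
\end{itemize}
The constant $\varepsilon_0>0$ and the implied constant depend only on $L$ and, in case \textnormal{(a)}, on $\rho_0$.
\end{theorem}

For finite $L$, the condition in (a) is automatic with $\rho_0=1/\lmax$. No lower bound on $\Gamma$ is assumed; in particular, within the stated range $S_L(n,w,r)=0$ if and only if $\Gamma=0$. The proof occupies the next three subsections.

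\subsection{Convolution Powers on a Cyclic Group}

We shall use the inequalities $1-\cos\theta\ge2\|\theta\|^2/\pi^2$ and
\begin{equation}
\label{eq:twopoint}
 a+b-|a+be^{i\theta}|\ge\min\{a,b\}\frac{\|\theta\|^2}{\pi^2},\qquad a,b\ge0.
\end{equation}
The second follows from the first and from the identity $(a+b)^2-|a+be^{i\theta}|^2=2ab(1-\cos\theta)$. If $e^{i\theta}\ne1$ is a $q$th root of unity, the right side of \eqref{eq:twopoint} is at least $4\min\{a,b\}/q^2$.

In this subsection and the next, $q$ is any positive integer. Given $k\in\N$, $f:\Z_q\to\mathbb{C}$ and $y\in\Z_q$, define
\begin{equation}
\label{eq:W}
 W_f(y)=\max_{j_1+\cdots+j_t=y}\ \prod_{i=1}^t\min\{1,k|f(j_i)|\},
\end{equation}
where the lists in $\Z_q$ may have any length $t\ge0$. A list of length at least $q$ has a nonempty sublist with sum zero, whose deletion does not decrease the product. Hence the maximum is attained with $t<q$.

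\begin{lemma}
\label{lem:conv}
Let $p$ be a probability distribution on $\Z_q$, let $f:\Z_q\to\mathbb{C}$, and put $\Phi=\max_\chi|\hat f(\chi)|$. For $k\ge2q^4$ and $y\in\Z_q$ the following hold, with constants depending only on $q$.
\begin{itemize}
\item[\textnormal{(a)}] If $p(0)=\max_jp(j)$, then $p^{*k}(y)\asymp W_p(y)$.
\item[\textnormal{(b)}] If $|f|\le2p$ and $\Phi\le1$, then $|f^{*k}(y)|\ll\Phi^{k-q}\,p^{*k}(y)$.
\item[\textnormal{(c)}] If $\sum_jf(j)=1$ and $|f-p|\le q^{-3}p$, then $|f^{*k}(y)|\ll p^{*k}(y)$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
We first show that every $f$ with $\Phi\le1$ satisfies
\begin{equation}
\label{eq:upperW}
 |f^{*k}(y)|\le e^{2q}\,W_f(y).
\end{equation}
Let $J=\{j:k|f(j)|\ge1\}$, let $H$ be the subgroup generated by $J$, and let $u$ equal $f$ on $J$ and $0$ elsewhere. Then $|\hat u|\le1+q/k$. Thus, for $0\le i\le k$, the function $u^{*i}$ is supported on $H$ and, by Fourier inversion, bounded by $e^q$. Expanding $\big(u+(f-u)\big)^{*k}$ and using $\binom kt\le k^t/t!$, we get
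\[
 |f^{*k}(y)|\le e^q\sum_{t\ge0}\frac1{t!}\sum_{\substack{j_1,\ldots,j_t\notin J\\ y-j_1-\cdots-j_t\in H}}\ \prod_{i=1}^tk|f(j_i)|.
\]
Every element of $H$ is a sum of elements of $J$, and these contribute factors $1$ in \eqref{eq:W}. So each of the at most $q^t$ products is at most $W_f(y)$, which proves \eqref{eq:upperW}.

(a) The upper bound is \eqref{eq:upperW} with $f=p$. For the lower bound, take instead $J=\{j:kp(j)\ge q^3\}$, which contains $0$. Let $H$ be the subgroup it generates, and let $u$ equal $p$ on $J$ and $0$ elsewhere. The total mass $U$ of $u$ is at least $1-q^4/k$, so $U^k\ge e^{-2q^4}$. If $\chi$ is trivial on $H$, then $\hat u(\chi)=U$. Otherwise $\chi(j)\ne1$ for some $j\in J$, and \eqref{eq:twopoint}, applied to $p(0)$ and $p(j)$, gives $|\hat u(\chi)|\le U(1-4q/k)$. By Fourier inversion, for $y'\in H$ and $k/2\le i\le k$,
\[
 u^{*i}(y')\ge U^i\big(q^{-1}-e^{-2q}\big)\gg1.
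\]
Take a list of length less than $q$ attaining $W_p(y)$, and let $j_1,\ldots,j_t$ be its entries outside $J$. Then $y'=y-j_1-\cdots-j_t$ lies in $H$, and
\[
 p^{*k}(y)\ge\binom kt u^{*(k-t)}(y')\prod_{i=1}^tp(j_i)\gg\prod_{i=1}^tkp(j_i)\ge W_p(y).
\]

In (b) and (c) we may translate $p$ and $f$ together, and so assume that $p(0)=\max_jp(j)$.

(b) We may suppose $\Phi>0$. Since a maximizing list has fewer than $q$ entries, $W_{f/\Phi}\le(2/\Phi)^qW_p$. Now apply \eqref{eq:upperW} to $f/\Phi$ and use (a).

(c) For a character $\chi$, let $b=\sum_{j:\chi(j)\ne1}p(j)$. Applying \eqref{eq:twopoint} to $p(0)$ and the largest term of this sum gives $|\hat p(\chi)|\le1-4b/q^3$. As $f-p$ has sum zero,
\[
 |\hat f(\chi)-\hat p(\chi)|=\Big|\sum_j\big(f(j)-p(j)\big)\big(\chi(j)-1\big)\Big|\le\frac{2b}{q^3}.
\]
Hence $\Phi\le1$, and (b) applies.
\end{IEEEproof}

\subsection{A Local Limit Theorem Within a Residue Class}

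The next statement is a local limit theorem for a sum conditioned on its residue, however unlikely that residue is. Once Lemma~\ref{lem:conv} is available, the central part of the Fourier integral is handled by the usual computation for a large power times a bounded analytic factor (cf.\ \cite[Chapters VIII and IX]{fs}). Congruences are modulo $q$.

\begin{theorem}
\label{thm:llt}
Fix $q,s_0\in\N$, $c_1\ge1$ and $c_2>0$. Let $X$ be an integer-valued random variable with mean $\mu$, variance $V>0$ and characteristic function $\varphi$. Suppose that, for some $B\ge1$ and all $j$ and $\theta$,
\begin{subequations}
\label{eq:H}
\begin{align}
\label{eq:H1}
 \E\big[e^{|X-\mu|/B};X\equiv j\big]&\le c_1\Prob(X\equiv j),\\
\label{eq:H2}
 \E\big[(X-\mu)^2e^{|X-\mu|/B}\big]&\le c_1V,\\
\label{eq:H3}
 1-|\varphi(\theta)|&\ge c_2\min\{V\|\theta\|_q^2,1\},\\
\label{eq:H4}
 \int_{-\pi}^{\pi}|\varphi(\theta)|^{s_0}d\theta&\le c_1V^{-1/2}.
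\end{align}
\end{subequations}
Let $Y_k$ be the sum of $k$ independent copies of $X$, and let $N$ be an integer with $|N-k\mu|\le c_1B$. If $K=kV/B^2\ge K_0$, then
\begin{equation}
\label{eq:llt}
 \Prob(Y_k=N)=\frac{q\,\Prob(Y_k\equiv N)}{\sqrt{2\pi kV}}\big(1+\Oh(1/K)\big).
\end{equation}
Here $K_0$ and the implied constant depend only on $q,s_0,c_1,c_2$.
\end{theorem}
\begin{IEEEproof}
By \eqref{eq:H1}, $V\le2c_1B^2$. Thus $k\gg K$, and we may assume that $k\ge2q^4+2s_0$. For complex $|z|<1/B$, put
\[
 f_z(j)=\E\big[e^{z(X-\mu)};X\equiv j\big],\qquad M(z)=\sum_{j\in\Z_q}f_z(j).
\]
Let $p=f_0$ and $P=p^{*k}(N)=\Prob(Y_k\equiv N)$. If $P=0$, both sides of \eqref{eq:llt} vanish, so let $P>0$. With
\[
 F(z)=\E\big[e^{z(Y_k-N)};Y_k\equiv N\big]=e^{z(k\mu-N)}f_z^{*k}(N),
\]
Fourier inversion on $q\Z$ reads
\begin{equation}
\label{eq:inv}
 \Prob(Y_k=N)=\frac q{2\pi}\int_{-\pi/q}^{\pi/q}F(i\theta)\,d\theta.
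\end{equation}

Let $\delta=1/(4c_1q^3)$ and $|z|\le\delta/B$. By convexity, $|e^{zy}-1|\le\delta e^{|y|/B}$ for real $y$. So \eqref{eq:H1} gives $|f_z-p|\le c_1\delta p$ and $|M(z)-1|\le c_1\delta\le\frac14$. It follows that $f_z/M(z)$ satisfies the assumptions of Lemma~\ref{lem:conv}(c). Therefore
\[
 F(z)=P\,M(z)^k\,G(z),
\]
where $G$ is analytic and $\Oh(1)$ on the disc $|z|\le\delta/B$, and $G(0)=1$. On the same disc, \eqref{eq:H2} and Taylor's formula give $|M(z)-1|\ll V/B^2$, whence $|\ln M(z)|\ll V/B^2$. By Cauchy's estimates, for $|z|\le\delta/(2B)$,
\begin{align*}
 G(z)&=1+a_1Bz+\Oh(B^2|z|^2),\\
 \ln M(z)&=\tfrac12Vz^2+a_3VBz^3+\Oh(VB^2|z|^4),
\end{align*}
with $a_1,a_3=\Oh(1)$. Substitute $z=i\theta$ and $\theta=t/\sqrt{kV}$, so that $B\theta=t/\sqrt K$. Choose a constant $0<\delta'\le\delta/2$ so small that $|k\ln M(i\theta)+t^2/2|\le t^2/4$ for $|t|\le\delta'\sqrt K$. In this range, the bound $|e^u-1-u|\le|u|^2e^{|u|}$ yields
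\begin{align*}
 \frac{F(i\theta)}{P}={}&e^{-t^2/2}\left(1+i\,\frac{a_1t-a_3t^3}{\sqrt K}\right)\\
 &+\Oh\left(\frac{t^2+t^6}{K}\,e^{-t^2/4}\right).
\end{align*}
The odd terms integrate to zero. Hence the part $|\theta|\le\delta'/B$ of \eqref{eq:inv} has the form of the right side of \eqref{eq:llt}.

Now let $\delta'/B<|\theta|\le\pi/q$. We have $|f_{i\theta}|\le p$, and the largest modulus of the Fourier transform of $f_{i\theta}$ is
\[
 \Phi(\theta)=\max_{0\le j<q}|\varphi(\theta+2\pi j/q)|\le e^{-c_2\min\{V\theta^2,1\}},
\]
by \eqref{eq:H3}. Since $k-q\ge k/2+s_0$, Lemma~\ref{lem:conv}(b) gives
\[
 \frac{|F(i\theta)|}{P}\ll\Phi(\theta)^{k-q}\le e^{-c_2kV\theta^2/2}+e^{-c_2k/2}\Phi(\theta)^{s_0}.
\]
The integral of the first term is at most
\[
 \frac1{\sqrt{kV}}\int_{|t|>\delta'\sqrt K}e^{-c_2t^2/2}dt\ll\frac1{K\sqrt{kV}}.
\]
By \eqref{eq:H4}, the integral of the second is at most $c_1e^{-c_2k/2}V^{-1/2}$, which obeys the same bound because $k\gg K$.
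\end{IEEEproof}

\subsection{Properties of the Runlength Distributions}

We now verify \eqref{eq:H} for $X=\mathsf{L}_x$ and $q=\operatorname{lcm}(g,g')$, with $s_0,c_1,c_2$ independent of $x$. Note that \eqref{eq:H} is unaffected by integer translations and by reflection of $X$.

\begin{lemma}
\label{lem:edge}
Fix $x_0\in(0,R)$. For $0<x\le x_0$, the variable $\mathsf{L}_x$ satisfies \eqref{eq:H} with a constant $B$, and
\[
 V(x)\asymp\mu(x)-\lmin\asymp x^g.
\]
If $L$ is finite, then for $x\ge1$ it satisfies \eqref{eq:H} with a constant $B$, and $V(x)\asymp\lmax-\mu(x)$.
\end{lemma}
\begin{IEEEproof}
Let $X=\mathsf{L}_x-\lmin$, which takes values in $A=L-\lmin$. The two smallest elements of $A$ are $0$ and $g$, and $\Prob(X=a)\asymp x^a$ uniformly in $a\in A$. Choose $B\ge1$ with $x_0e^{1/B}<R$. For each fixed $a_0$,
\begin{equation}
\label{eq:tail}
 \sum_{a\in A,\,a\ge a_0}(1+a^2)e^{a/B}x^a\ll x^{a_0},
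\end{equation}
because $x^a\le(x/x_0)^{a_0}x_0^a$. Taking $a_0=g$ gives $\E X\asymp x^g$ and $\E[X^2e^{X/B}]\ll x^g$. Also $V(x)\ge\Prob(X=0)\Prob(X=g)\gg x^g$. This proves $V(x)\asymp x^g$ and \eqref{eq:H2}. Taking for $a_0$ the least element of $A$ in a given residue class proves \eqref{eq:H1}. By \eqref{eq:twopoint} and $g\mid q$,
\[
 1-|\varphi(\theta)|\gg x^g\|g\theta\|^2\ge x^g\|\theta\|_q^2,
\]
which gives \eqref{eq:H3}. Condition \eqref{eq:H4} holds because $V(x)$ is bounded. For the last claim, apply the same argument to $\lmax-\mathsf{L}_x$, with $1/x$ and $g'$ in place of $x$ and $g$.
\end{IEEEproof}
\vspace{2mm}

It remains to consider infinite $L$ and $x\to1$. Local limit theorems were applied to additive problems with a growing number of terms by Postnikov \cite{postnikov}. The idea of controlling a characteristic function through a concentration bound and congruence conditions, used below, goes back to Moskvin, Freiman and Yudin \cite{mfy}.

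\begin{lemma}
\label{lem:spread}
Let $L$ be spread and $x=e^{-1/T}$. For all sufficiently large $T$, we have $\mu(x)\asymp T$ and $V(x)\asymp T^2$, and $\mathsf{L}_x$ satisfies \eqref{eq:H} with $B=2T\ln T$. If every set $L\cap(j+q\Z)$ is doubling, one may take $B=4T$.
\end{lemma}
\begin{IEEEproof}
Write $X=\mathsf{L}_x$. A nonempty doubling set $E$ satisfies $E(uT)\ll u^{\Oh(1)}E(T)$ for $u\ge1$ and large $T$. Summing over intervals of length $T$, we obtain
\begin{equation}
\label{eq:doub}
 \frac{E(T)}{e}\le\sum_{\ell\in E}e^{-\ell/T}\le\sum_{\ell\in E}e^{-\ell/(2T)}\ll E(T).
\end{equation}
For $E=L$ this shows that $v(x)\asymp L(T)$ and $\E e^{X/(2T)}\ll1$. In particular $\mu\ll T$ and $V\ll T^2$. By \eqref{eq:spread} with $t=\max\{N,T\}$ and by doubling, for all $N$,
\begin{equation}
\label{eq:conc}
 \Prob(Y_s=N)=\frac{C_L(N,s)e^{-N/T}}{v(x)^s}\ll\frac1T.
\end{equation}
The inequalities of Markov and Chebyshev, applied to $Y_s$, now give $\mu\gg T$ and $V\gg T^2$. Condition \eqref{eq:H2} follows for every $B\ge4T$. Parseval's identity and \eqref{eq:conc} give \eqref{eq:H4} with $s_0=2s$.

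For \eqref{eq:H1}, consider a nonempty class $E=L\cap(j+q\Z)$. If it is doubling, \eqref{eq:doub} gives $\E[e^{X/(2T)}\mid X\equiv j]\ll1$, as required for $B=4T$. In general, for $T\ge\min E$, this conditional expectation is at most $e\sum_{\ell\ge1}e^{-\ell/(2T)}\le2eT$. With $B=2T\ln T$, Jensen's inequality then gives
\[
 \E[e^{X/B}\mid X\equiv j]\le(2eT)^{1/\ln T}\ll1.
\]

To prove \eqref{eq:H3}, let $Z$ be the difference of two independent copies of $Y_s$. For some constant $c\ge1$, we have $\Prob(Z=y)\le c/T$ for all $y$, and $\Prob(|Z|\le cT)\ge\frac12$. Put $D=16c^2$ and $\eta=1/(16c(c+2))$. Given $\theta$, let $\theta_0$ be a nearest point of the form $2\pi a/b$ with integers $a$ and $1\le b\le D$, and set $\tau=\min\{1,T|\theta-\theta_0|\}$. We claim that
\[
 I=\{y\in\Z:|y|\le cT,\ \|\theta y\|<\eta\tau\}
\]
has at most $T/(4c)$ elements.

Suppose not. Then $\tau>0$ and, as $T$ is large, two elements of $I$ differ by some $1\le b\le D$. Hence $\theta=2\pi a/b+\gamma$ for an integer $a$, with $b|\gamma|<2\eta\tau$. By the choice of $\theta_0$, $|\gamma|\ge\tau/T$. As $y$ runs through one class modulo $b$ in $[-cT,cT]$, the numbers $\theta y$ agree modulo $2\pi$ with a progression of step $b|\gamma|$ in an interval of length $2cT|\gamma|$. This interval meets at most $cT|\gamma|+2$ of the intervals of radius $\eta\tau$ centered at the points of $2\pi\Z$. Each of those contains at most $2\eta\tau/(b|\gamma|)+1\le4\eta\tau/(b|\gamma|)$ terms. Summing over the $b$ classes gives the contradiction
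\[
 |I|\le4\eta\tau\Big(cT+\frac2{|\gamma|}\Big)\le4\eta(c+2)T=\frac T{4c}.
\]

The claim implies $\Prob(\|\theta Z\|\ge\eta\tau)\ge\frac14$, and therefore
\begin{equation}
\label{eq:tau}
 1-|\varphi(\theta)|\ge\frac{1-|\varphi(\theta)|^{2s}}{2s}=\frac{\E[1-\cos\theta Z]}{2s}\gg\tau^2.
\end{equation}
Write $\theta_0=2\pi a/b$ with $a/b$ in lowest terms. If $b\mid q$, then $\tau\ge\min\{1,T\|\theta\|_q\}$, and \eqref{eq:H3} follows. Otherwise $b\le D$ is not an asymptotic period. For large $T$, every class modulo $b$ then misses a fixed positive proportion of $L\cap[1,T]$. Since $v(x)\ll L(T)$, two independent copies $X,X'$ are incongruent modulo $b$ with probability $\gg1$. Thus
\[
 1-|\varphi(\theta_0)|^2=\E[1-\cos\theta_0(X-X')]\gg1.
\]
Also $|\varphi(\theta)-\varphi(\theta_0)|\le\mu|\theta-\theta_0|\ll T|\theta-\theta_0|$. So $1-|\varphi(\theta)|\gg1$ if $\tau$ is below a small constant, and \eqref{eq:tau} gives the same conclusion for larger $\tau$. This proves \eqref{eq:H3}.
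\end{IEEEproof}
\vspace{2mm}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Let $(x,N)$ be $(\alpha,n-w)$ or $(\beta,w)$, and let $k\in\{\lfloor r/2\rfloor,\lceil r/2\rceil\}$. By \eqref{eq:ab}, $\mu(x)=2N/r\le2n/r$ and $|N-k\mu(x)|\le\mu(x)/2$. In both preceding lemmas $\mu(x)\ll B$, so $|N-k\mu(x)|\ll B$.

In case (a), either $L$ is finite, or $\mu(x)\le2/\rho_0$ confines $x$ to an interval $(0,x_0]$ with $x_0<1$. Lemma~\ref{lem:edge} applies, and $K=kV(x)/B^2$ is of order $2N-r\lmin$ or $r\lmax-2N$. Thus $K\gg\Delta$. In cases (b) and (c) the same argument covers $x\le e^{-1/T_0}$, where $T_0$ is the threshold in Lemma~\ref{lem:spread}. For larger $x$, that lemma gives $T\ll n/r$, with $K\asymp r/\ln^2T$ in case (b) and $K\asymp r$ in case (c).

In all cases $1/K\ll\varepsilon$. Since $C_L(N,k)=v(x)^kx^{-N}\Prob(Y_k=N)$, Theorem~\ref{thm:llt} yields, for small $\varepsilon_0$,
\[
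 C_L(N,k)=\frac{v(x)^kx^{-N}\,\Sing_x(N,k)}{\sqrt{2\pi kV(x)}}\big(1+\Oh(\varepsilon)\big).
\]
Insert this in \eqref{eq:comp}, and use \eqref{eq:sigma} and $2\sqrt{k_0k_1}=r(1+\Oh(r^{-2}))$. Both main terms are nonnegative, so their sum has relative error $\Oh(\varepsilon)$ as well.
\end{IEEEproof}

\begin{remark}
The number of RLL sequences with $r$ runs and unrestricted weight is $S_L(n,\star,r)=2C_L(n,r)$, while $S_L(2n,n,2r)=2C_L(n,r)^2$. So whenever Theorem~\ref{thm:main} applies to the triple $(2n,n,2r)$,
\[
 S_L(n,\star,r)=\frac{2\,v(x)^rx^{-n}\,\Sing_x(n,r)}{\sqrt{2\pi rV(x)}}\big(1+\Oh(\varepsilon)\big),
\]
where $\mu(x)=n/r$. This sharpens \cite[Theorem~4]{kv} in the same way.\myqed
\end{remark}

\subsection{Sharpness of the Result}

We next examine the error term and the assumptions of Theorem~\ref{thm:main}.

\begin{proposition}
\label{prop:sharp}
\begin{itemize}
\item[\textnormal{(a)}] For $L=\N$ and even $r$, the relative error in \eqref{eq:main} has exact order $1/\Delta$ as $\Delta\to\infty$.
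\item[\textnormal{(b)}] For every sequence $\rho_n\to0$, there are a set $L$ and triples with $r\ge\rho_nn$ and $\Delta\to\infty$ such that $S_L(n,w,r)=0$, although $\Gamma$ is eventually positive for every fixed choice of $q$.
\item[\textnormal{(c)}] Let $L$ be infinite and doubling, with $L(ct)\ge2L(t)$ for some $c\ge2$ and all large $t$. If, for some choice of $q$, \eqref{eq:main} holds with $\varepsilon=1/\Delta$ for all triples with large $\Delta$, then $L$ is spread.
\end{itemize}
\end{proposition}
\begin{IEEEproof}
(a) Here $q=1$ and $C_\N(N,k)=\frac kN\binom Nk$. The solution of $\mu(x)=N/k$ is $x=1-k/N$, and $V(x)=N(N-k)/k^2$. Stirling's formula reads $j!=\sqrt{2\pi j}\,(j/e)^je^{\xi_j}$ with $\frac1{12j+1}<\xi_j<\frac1{12j}$. It gives
\[
 C_\N(N,k)=\frac{v(x)^kx^{-N}}{\sqrt{2\pi kV(x)}}\,e^{\xi_N-\xi_k-\xi_{N-k}}.
\]
The last exponent is negative and of order $1/\min\{k,N-k\}$. Apply this to both factors in \eqref{eq:comp}.

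(b) Start with $\ell_1=1$ and $\ell_2=2$. Given $\ell_i$, $i\ge2$, choose $k_i\ge i$ so large that $n_i=2k_i(\ell_i+1)$ satisfies $\rho_{n_i}\le1/(\ell_i+1)$, and put $\ell_{i+1}=n_i$. Let $L=\{\ell_1,\ell_2,\ldots\}$ and $(n,w,r)=(n_i,n_i/2,2k_i)$. Then $r\ge\rho_nn$ and $\Delta=2k_i$. Since $k_i\ell_i<w<\ell_{i+1}$, we have $C_L(w,k_i)=0$. On the other hand, $1,2\in L$ implies that $\Gamma>0$ once $k_i\ge q$.

(c) Fix a large $k\ge\log c$ and let $N\to\infty$. The triple $(2N,N,2k)$ has $\Delta=2k$ and $\Gamma\le2q^2$. Thus
\[
 C_L(N,k)\ll v(x)^kx^{-N}V(x)^{-1/2},
\]
where $\mu(x)=N/k$. Write $x=e^{-1/T}$. By \eqref{eq:doub}, $v(x)\asymp L(T)$ and $\mu(x)\ll T$. Each of the intervals $[1,T]$ and $(2T,2cT]$ contains at least $L(T)$ elements of $L$, and so has probability $\gg1$. Hence $\mu(x)\gg T$ and $V(x)\gg T^2$. It follows that $T\asymp N$ and $C_L(N,k)\ll L(N)^k/N$. Finally, for large $N\le t$ we have $L(t)\ge\frac12(t/N)^{1/\log c}L(N)$, so $L(N)^k/N\ll L(t)^k/t$. In particular $L(t)^k/t\gg1$, which takes care of bounded $N$. Thus \eqref{eq:spread} holds with $s=k$.
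\end{IEEEproof}

\section{Applications}
\label{sec:app}

We now evaluate the formula in three regimes. Throughout, $A=L-\lmin$ and $d=\gcd A$.

\subsection{The Interior of the Region}
\label{sec:interior}

If $\zeta^d=1$, then $v(\zeta x)=\zeta^{\lmin}v(x)$; for every other root of unity, $|v(\zeta x)|<v(x)$. Since $d\mid q$, for $x$ in a compact subset of $(0,R)$ the factor $\Sing_x(N,k)$ equals $d$ up to an exponentially small error if $N\equiv k\lmin\pmod d$. It vanishes otherwise. For $d=1$ and $(w/n,r/n)$ in a compact subset of the interior, \eqref{eq:main} therefore holds with $\varepsilon=1/n$ and with $\Gamma$ replaced by
\[
 \begin{cases}
  2,& r\text{ even},\\
  \sqrt{v(\alpha)/v(\beta)}+\sqrt{v(\beta)/v(\alpha)},& r\text{ odd}.
 \end{cases}
\]
This is the classical saddle-point case, and it recovers \eqref{eq:kv}. For $d>1$, the relation \eqref{eq:kv} must be restricted to triples satisfying the congruence conditions, even under the assumption $\gcd L=1$ of \cite{kv}. For instance, $L=\{1,3\}$ forces $n\equiv r\pmod2$.

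\subsection{The Second-Order Term Near the Boundary}

We consider the edge on which all runs of ones have length $\lmin$. Exchanging zeros and ones, or reflecting a finite $L$, gives the corresponding statements for the other edges on which all runs of one symbol have extreme length.

\begin{theorem}
\label{thm:layer}
Let $d=1$, and fix $\omega\in\big(\frac{\lmin}{\lmin+\lmax},\frac12\big)$. Suppose that $n\to\infty$, $w/n\to\omega$, $r$ is even, and $m=w-\frac r2\lmin$ satisfies $m\to\infty$ and $m=o(n)$. Then
\begin{equation}
\label{eq:layer}
\begin{aligned}
 \log S_L(n,w,r)={}&n\sigma_L(w/n,r/n)\\
 &-\tfrac12\log(nm)-\kappa+\Oh(1),
\end{aligned}
\end{equation}
where
\begin{equation}
\label{eq:kappa}
 \kappa=\min\sum_{i=1}^t\max\Big\{0,\ \frac{a_i}{g}\log\frac nm-\log n\Big\},
\end{equation}
the minimum being over all $t\ge0$ and $a_1,\ldots,a_t\in A$ with $a_1+\cdots+a_t\equiv m\pmod g$.
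\end{theorem}
\begin{IEEEproof}
We have $r\asymp n$ and eventually $\Delta=m$, so Theorem~\ref{thm:main}(a) applies. The mean $\mu(\alpha)$ tends to $\frac{1-\omega}{\omega}\lmin\in(\lmin,\lmax)$. Hence $V(\alpha)\asymp1$ and, by Section~\ref{sec:interior}, $\Sing_\alpha(n-w,r/2)\to1$. Next, $\beta\to0$, and Lemma~\ref{lem:edge} gives $V(\beta)\asymp\beta^g\asymp m/n$. The denominator in \eqref{eq:main} is thus of order $\sqrt{nm}$.

Let $k=r/2$, and let $p$ be the distribution of $\mathsf{L}_\beta-\lmin$ modulo $q$. Since $p(0)\to1$, Lemma~\ref{lem:conv}(a) gives $\Sing_\beta(w,k)=qp^{*k}(m)\asymp W_p(m)$. If $a$ is the least element of $A$ in the class $j$, then $kp(j)\asymp n(m/n)^{a/g}$ by \eqref{eq:tail}; if there is no such element, $p(j)=0$. Only lists of length less than $q$ matter, and the summands in \eqref{eq:kappa} are nondecreasing in $a_i$. So $-\log W_p(m)$ equals, up to $\Oh(1)$, the minimum in \eqref{eq:kappa} with the congruence taken modulo $q$. An entry $a_i=g$ has cost zero and $g\mid q$, so the modulus may be replaced by $g$.
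\end{IEEEproof}
\vspace{2mm}

The minimization \eqref{eq:kappa} is a shortest-path problem on $\Z_g$, of the kind introduced by Gomory in integer programming \cite{gomory}. It locates the point at which the arithmetic factor becomes indispensable.

\begin{corollary}
In the setting of Theorem~\ref{thm:layer}, let $g>1$, and let $h$ be the least integer with $\gcd(A\cap[0,h])=1$. If $m/n^{1-g/h}\to\infty$, then $\Gamma\to2$. If $m/n^{1-g/h}\to0$ and $m\equiv1\pmod g$, then $\Gamma\to0$.
\end{corollary}
\begin{IEEEproof}
For every $q$th root of unity $\zeta\ne1$, there is $a\in A\cap[0,h]$ with $\zeta^a\ne1$. By \eqref{eq:twopoint}, $1-|v(\zeta\beta)|/v(\beta)\gg\beta^h$. In the first case $r\beta^h\to\infty$, so all terms of $\Sing_\beta(w,r/2)$ with $\zeta\ne1$ tend to zero. In the second case, the elements of $A$ smaller than $h$ have a common divisor greater than $1$, which divides $g$ but not $m$. Every list in \eqref{eq:kappa} thus has an entry $a_i\ge h$. Hence $\kappa\to\infty$, and $\Gamma\asymp2^{-\kappa}\to0$.
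\end{IEEEproof}

\begin{example}[Three runlengths]
Let $L=\{1,3,h+1\}$ with $h\ge3$ odd, and let $m\asymp n^\gamma$ with $0<\gamma<1$. The coefficient of $-\log n$ in \eqref{eq:layer} is $\frac{1+\gamma}2$ for even $m$, and
\[
 \frac{1+\gamma}2+\max\Big\{0,\frac{h(1-\gamma)}2-1\Big\}
\]
for odd $m$. For even $m$ it interpolates between the values $\frac12$ and $1$ found in \cite{kv} on the boundary and in the interior. For odd $m$ it can be made arbitrarily large by the choice of $h$.\myqed
\end{example}

\subsection{Sequences With Few Runs}

For the sets in the following statement, $r$ may tend to infinity arbitrarily slowly with $n$.

\begin{corollary}
Let $L$ be an infinite eventually periodic set, the set of primes, or the set of positive $\nu$th powers for a fixed $\nu\ge2$. Then \eqref{eq:main} holds with $\varepsilon=1/\Delta$ for all triples with $\Delta$ sufficiently large.
\end{corollary}
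\begin{IEEEproof}
We check the assumptions of Theorem~\ref{thm:main}(c). An infinite eventually periodic set has positive density, and its intersection with a residue class is finite or has positive density.

For the primes, all doubling conditions follow from the prime number theorem in arithmetic progressions. Condition \eqref{eq:spread} follows from the bound $C_L(N,3)\ll N^2/\log^3N$. This is part of Vinogradov's theorem for odd $N$ \cite[Chapter~8]{nathanson}, and it is trivial for even $N$, when one summand must be $2$.

For $\nu$th powers, the integers $y$ with $y^\nu$ in a given residue class form a periodic set, which gives the doubling conditions. Condition \eqref{eq:spread} follows from the bound $C_L(N,s)\ll N^{s/\nu-1}$ for $s=2^\nu+1$, which is part of the asymptotic formula in Waring's problem \cite[Chapter~5]{nathanson}.
\end{IEEEproof}

\begin{example}[Prime runlengths]
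Here $g=1$ and the asymptotic periods are $1$ and $2$. So $q=2$, and
\[
 \Sing_x(N,k)=1+(-1)^{N-k}\left(1-\frac{2x^2}{v(x)}\right)^k.
\]
When $N-k$ is odd, a run of length $2$ is unavoidable. If moreover $k/v(x)\to0$, the factor is asymptotic to $2k/v(x)$. It can then be smaller than any given positive function of $k$, while the relative error in \eqref{eq:main} remains $\Oh(1/\Delta)$.\myqed
\end{example}

\end{document}
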